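# Sure of the Time? Cube-Root Overconfidence and Consistent Recursive Delay Estimation with a High-Rate IMU and Full-State Aiding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of an unknown measurement delay in aided inertial navigation often report too little uncertainty. The fault is usually attributed to recursive updates and linearization. We show that overconfidence survives when both are removed, and that a recursive estimator can avoid it. We assume smooth bounded inputs, constant unknown biases, white inertial noise, and $n$ periodic full-state aiding measurements. We first study the full-batch preintegration posterior, with fixed weights, a compactly supported aiding factor, and an inertial sampling period $o(n^{-1/3})$. On every trajectory, its highest-density credible sets contain the true delay with probability tending to zero, and its mode has error of order at least $n^{-1/3}$. The same holds for the exact posterior of the usual gyroscope model under attitude aiding. With continuous inertial data and a nondegenerate mean cost, the mode follows Chernoff's limit law. We then take the sampling period to be $o(n^{-1/2})$ and the first moments of the aiding noise to be known. For persistently informative trajectories, we construct a fixed-memory recursive estimator that attains the optimal rate $n^{-1/2}$ and reports an asymptotically correct covariance. A companion confidence region keeps its asymptotic coverage on uninformative trajectories too.

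## I. Introduction

An aided inertial navigation system integrates the readings of an inertial measurement unit (IMU) and corrects the result with a slower aiding sensor. When the aiding data arrive with an unknown delay, that delay must be estimated. Its uncertainty must also be reported correctly, since a timing error becomes a position error as soon as the vehicle moves.

Kelly, Kyaw, and Giamou [1] asked when noise-free data determine the delay. They showed that constant inputs hide it through a Galilean symmetry. They also traced the overconfidence of recursive filters [2] to the ambiguity of a single measurement. Later work addresses overconfidence with an equivariant filter [3] or a sliding window [4], and evaluates consistency by simulation. These filters all approximate a Bayesian posterior in which the IMU readings are inputs. It is natural to expect that this posterior, computed without approximation, would be trustworthy.

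Our first contribution is to show that it is not, under full-state or attitude aiding with a sufficiently fast IMU. Changing the candidate delay slides every integration window across the IMU noise. A shift $s$ changes the log-likelihood by a Brownian term of order $\sqrt{n|s|}$, whereas the motion contributes a curvature term of order at most $ns^2$. Noise therefore dominates below the scale $n^{-1/3}$, and the posterior mistakes it for information. For the two posteriors defined in Section IV-C, we prove that the density at the true delay is exponentially small in $n^{1/3}$, with high probability, on every smooth bounded input history (Theorem 1). For continuous IMU data and a nondegenerate mean cost, we find the exact error law (Theorem 2).

Our second contribution is a remedy for full-state aiding. It uses estimating equations that are unbiased for the nonlinear model at any noise level, up to integration error. When that error is $o(n^{-1/2})$, the equations give a consistent recursive estimator on persistently informative trajectories, from any initial guess (Theorem 3). They also give a confidence region that remains valid when the trajectory is uninformative (Theorem 4). The construction needs the first moments of the aiding noise, but no statistical model of the motion.

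Section II discusses earlier work, Section III fixes terminology and tools, and Section IV gives the model. Section V analyzes the likelihood, Section VI proves overconfidence, and Section VII develops the remedy. Section VIII states what remains open.

## II. Background and Related Work

Delay identifiability has been studied for camera–IMU systems [5], for other aided systems [6], and on the Galilean group [1], [7]. These analyses concern noise-free signals. We take the kinematic model and its composition identity from [1], and the form of the inertial residual from [8].

The information leakage described in [2], [4] is a different mechanism from ours. The sliding window in [4] greatly reduces overconfidence, although its average normalized squared delay error remains between 3.5 and 5.9. We do not claim to explain those particular values. Estimators that impose a smooth trajectory model, such as [9], lie outside our negative results.

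Cube-root limits originate with Chernoff [10] and Kim and Pollard [11], whose strategy we follow in Theorem 2. The closest statistical result is that of Chernoyarov, Kutoyants, and Trifonov [12]. They obtain the same limit law by fitting a discontinuous template to a smooth scalar signal in white noise. Here the roughness comes from the noisy template itself, the model is nonlinear, and hidden states and biases are unknown. We handle the hidden states with a forgetting argument familiar from hidden Markov models [13].

The remedy adapts three classical ideas: corrected scores for errors in variables [14], the early–late discriminator of delay-lock loops [15], and confidence sets that tolerate weak identification [16]. To our knowledge, neither the failure of the batch delay posterior nor a consistency theorem for a recursive delay estimator has been established for this model.

## III. Consistency and Probabilistic Tools

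We use *consistency* in the navigation sense, which concerns the reported covariance as well as the estimate. The symbol $\Rightarrow$ denotes convergence in law.

**Definition 1 (Consistency).** An estimate $\hat\theta_n$ of $\theta^\star$, with reported covariance $\hat\Sigma_n$, is *consistent* if $\hat\Sigma_n^{-1/2}(\hat\theta_n-\theta^\star)\Rightarrow\mathcal N(0,I)$. The squared norm of this vector is the normalized estimation error squared (NEES).

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|_p$ for the $L^p$ norm, with $2\le p<\infty$. Constants $C$ may depend on $p$ and on the model. They never depend on $n$, the measurement index, or the IMU period. We use three standard facts.

**(T1) Resampling.** Let $T$ be a function of finitely many independent blocks, and let $T^{(i)}$ be its value after block $i$ is replaced by an independent copy. Then
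$$\|T-\mathbb ET\|_p\le C\Big(\sum_i\|T-T^{(i)}\|_p^2\Big)^{1/2}.$$
This is Burkholder's inequality for the Doob martingale of $T$.

**(T2) Kolmogorov's criterion** [17]. Suppose a random field on a fixed box satisfies $\|f(x)\|_p\le C$ and $\|f(x)-f(y)\|_p\le C|x-y|^{1/2}$ for every $p$. Then it has a continuous version, which we always use, and its Hölder norm of any exponent below $1/2$ has bounded moments. Such families of fields are tight. By rescaling,
$$\mathbb E\sup_{|x-x_0|\le d}|f(x)-f(x_0)|\le C\sqrt d.$$

**(T3) Central limit theorem** [18]. Consider a centred triangular array with a fixed range of dependence. If the sums of third absolute moments tend to zero and the covariances of the row sums converge, then the row sums converge to the corresponding normal law.

## IV. Aided Navigation with Noisy Sensors

### A. Kinematics and Measurements

The special Galilean group consists of the matrices
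$$\begin{bmatrix}\mathbf C&\mathbf v&\mathbf r\\0&1&\eta\\0&0&1\end{bmatrix},\qquad \mathbf C\in\mathrm{SO}(3).$$
An element is *isochronous* if $\eta=0$. Let $E_0$ generate time translations, $E_1,E_2,E_3$ rotations, and $E_4,E_5,E_6$ boosts.

The input $u:\mathbb R\to\mathbb R^6$ collects the true angular rate and specific force. It is deterministic and unknown. Throughout, a *trajectory* has an input that is bounded and has three bounded continuous derivatives. Let $\dot\Phi=\Phi(E_0+\sum_iu_iE_i)$ with $\Phi(0)=I$. By [1], the navigation state is $X(t)=G(t)X_0\Phi(t)$, where the known gravity factor $G(t)$ has blocks $(I,t\mathbf g,-\tfrac12t^2\mathbf g,0)$. With $T(s)=\exp(sE_0)$,
$$T(s)G(t)T(-s)G(s)=G(s+t).\tag{1}$$

The integrated IMU signal satisfies
$$dZ_i=(u_i+b^\star_i)\,dt+\sigma_i\,dW_i,\qquad i=1,\dots,6.$$
Here $b^\star$ is the bias and $W$ is standard Brownian motion. The noise level $\sigma_i$ equals $\sigma_\omega>0$ for the gyroscope and $\sigma_a>0$ for the accelerometer. An IMU with period $\Delta\in(0,1]$ reports the increments of $Z$ on the grid $\Delta\mathbb Z$. Let $Z^\Delta$ be the piecewise linear interpolant, and let $Z^0=Z$ represent continuous data.

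At times $t_k=kh$, for $k=0,\dots,n$, the aiding sensor reports
$$Y_k=T(\tau^\star)X(t_k-\tau^\star)N_k.$$
The $N_k$ are independent copies of an isochronous random element $N$, and are independent of $W$. We assume that $N$ has all moments and that its rotation block has an invertible mean. Noise-free aiding is allowed.

The unknown $\theta^\star=(\tau^\star,b^\star)$ is interior to $\Theta=[0,\tau_{\rm u}]\times\mathcal B$, where $\mathcal B$ is a compact box. Identity (1) eliminates the initial state:
$$M_k\triangleq Y_{k-1}^{-1}G(t_{k-1})G(t_k)^{-1}Y_k
=N_{k-1}^{-1}\Phi(t_{k-1}-\tau^\star)^{-1}\Phi(t_k-\tau^\star)N_k.\tag{2}$$

### B. Preintegration

For a candidate $\theta=(\tau,b)$, solve
$$dP=P\circ\Big(E_0\,dt+\sum_iE_i\,(dZ_i^\Delta-b_i\,dt)\Big),\qquad P(0)=I.$$
This is an ordinary differential equation for $\Delta>0$ and a Stratonovich equation for $\Delta=0$. Put
$$P(t,t')=P(t)^{-1}P(t'),\qquad P_k(\theta)=P(t_{k-1}-\tau,\,t_k-\tau).$$
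Let $\Phi_k(\theta)$ be the same quantity with $\Delta=0$ and no noise. By (2), $M_k=N_{k-1}^{-1}\Phi_k(\theta^\star)N_k$.

**Definition 2 (Persistent informativeness).** A trajectory is *persistently informative* if there are $c>0$ and $k_0$ such that every run $\mathcal I$ of at least $k_0$ consecutive indices satisfies
$$\frac1{|\mathcal I|}\sum_{k\in\mathcal I}|\Phi_k(\theta)-\Phi_k(\theta^\star)|^2\ge c\,|\theta-\theta^\star|^2\quad\text{for all }\theta\in\Theta.\tag{3}$$

For an input of period $k_0h$, compactness reduces this to identifiability and full Jacobian rank over one period. An example is zero rotation with a sinusoidal specific force, where $k_0\ge3$, $k_0h>\tau_{\rm u}$, and the gyroscope bias set has diameter below $2\pi/h$. The rotation and the mean velocity increment determine the biases, and the phase determines the delay.

Group the noise into independent blocks: block $i$ consists of $N_i$ and the increments of $W$ on $[ih,(i+1)h]$. All parameters below stay within distance 3 of $\Theta$. We can therefore fix $m$ so that every quantity attached to measurement $k$ involves only blocks with $|i-k|\le m$.

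**Definition 3 (Local sequence).** A sequence $(A_k)$ is *local of size $a$* if $A_k$ depends only on those blocks and $\|A_k\|_p\le Ca$ for every $p$.

**Lemma 1 (Preintegration estimates).** The following hold uniformly in $\Delta$ and the parameters.

1. $P_k(\theta)$ and $\partial_bP_k(\theta)$ are local of size 1. Their increments between $\theta$ and $\theta'$ have size $|\tau-\tau'|^{1/2}+|b-b'|$.
2. Replacing $\Delta$ by zero changes $P_k(\theta)$ by a sequence of size $\sqrt\Delta$.
3. If $u$ is replaced by $u(\cdot-s)$, the derivatives of $P_k$ in $(s,b)$ up to order three have size 1.
4. For $\Delta=0$ and $|s|\le1$,
$$P(t,t+s)=I+\sum_i\sigma_iE_i\big(W_i(t+s)-W_i(t)\big)+O_{L^p}(|s|).$$

*Proof.* For $\Delta=0$, the usual estimates for linear stochastic equations give item 4 and $\|P(t,t')-I\|_p\le C|t-t'|^{1/2}$ on intervals of bounded length.

For $\Delta>0$, expand the exponential in one step. It differs from an Euler step for the Itô form of the equation by a centred term of order $\Delta$ and a remainder of order $\Delta^{3/2}$, both independent of the past. The Burkholder and Gronwall inequalities give the same moment bound and item 2, as in the strong error estimate for the Euler scheme [19].

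The derivative of $P(t,t')$ along an input perturbation $v$ is
$$\int_t^{t'}P(t,s)\Big(\sum_iv_i(s)E_i\Big)P(s,t')\,ds.$$
Iterating this formula bounds the derivatives in items 1 and 3. The bounds on increments in $\tau$ follow from $P(t,t'')=P(t,t')P(t',t'')$. ∎

### C. The Standard Posterior

Write the unknown noise-free measurement as $Y_ke_k^{-1}$, and let $\nu$ be the law that the estimator assigns to $e_k$. The hypothesized increment is then $e_{k-1}M_ke_k^{-1}$. A loss $\rho$ compares it with the preintegrated increment $x_k$. Integrating out all states under a flat prior gives
$$F(\zeta)=-\log\int\exp\Big(-\sum_{k=1}^n\rho(x_k,e_{k-1}M_ke_k^{-1})\Big)\prod_{k=0}^n\nu(de_k),$$
where $\zeta_k=(x_k,M_k)$.

Let $Q_n(\theta)$ be the value of $F$ at $x_k=P_k(\theta)$. For a continuous positive prior density $\pi$ on $\Theta$, the posterior is proportional to $\pi e^{-Q_n}$. Denote its delay marginal by $p_n$, and the delay component of any joint mode by $\hat\tau_n$. Sections V and VI cover two cases.

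**(A) Full-state aiding.** The law $\nu$ has compact support, and
$$\rho(x,y)=R^{\mathsf T}\Omega R+\chi(\mathbf C_x^{\mathsf T}\mathbf C_y),\qquad
R=\big(\mathbf r_y-\mathbf r_x,\ \mathbf v_y-\mathbf v_x,\ \varphi(\mathbf C_x^{\mathsf T}\mathbf C_y)\big).$$
Here $\Omega$ is a fixed positive definite matrix, and $\varphi,\chi$ are any smooth maps from $\mathrm{SO}(3)$ to $\mathbb R^3$ and $\mathbb R$. This includes the residual of [8], with the logarithm smoothed near half-turns, and the loss $|x-y|^2$. One may take $\nu$ to be a Gaussian truncated arbitrarily far out. A point mass at the identity gives preintegration least squares.

**(B) Attitude aiding.** Only rotation blocks and the gyroscope bias are retained. The law $\nu$ is the true noise law, and $\rho(x,y)=-\log q(x^{\mathsf T}y)$. Here $q$ is the smooth positive density, at time $h$, of Brownian motion on $\mathrm{SO}(3)$ with intensity $\sigma_\omega$.

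Case (B) is the exact posterior of the usual process model, in which the true rate equals the reading minus the bias minus white noise. That model treats the noise as independent of the *reading*. In the data, the noise is independent of the *true rate*. The results below show what this difference costs.

In both cases, we extend $\rho$ to a smooth function of arbitrary matrices whose derivatives all grow at most polynomially.

## V. Roughness of the Delay Likelihood

### A. Locality

Integrating out the states couples all the measurements, but distant ones interact only weakly. Write $\partial_k$ for differentiation in $\zeta_k$.

**Lemma 2 (Locality).** Let $\zeta$ be local of size 1. For each $r\ge1$ and $p$, there is $\lambda<1$ such that
$$\|\partial_{k_1}\cdots\partial_{k_r}F(\zeta)\|_p\le C\lambda^{\max_{i,j}|k_i-k_j|}.\tag{4}$$
If $A^1,\dots,A^r$ are local and the product of their sizes is $a$, then $T=\nabla^rF(\zeta)[A^1,\dots,A^r]$ satisfies
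$$\|T\|_p\le Cna,\qquad\|T-\mathbb ET\|_p\le C\sqrt n\,a.\tag{5}$$

*Proof.* Because $\nu$ has compact support, the $k$th loss and its first $r$ derivatives are bounded, uniformly in the $e_l$, by a polynomial $\Lambda_k$ in $|\zeta_k|$.

For fixed $\zeta$, the normalized integrand in $F$ makes $(e_k)$ a Markov chain. Its $k$th transition has density proportional to $e^{-\rho}$ with respect to a probability measure that does not depend on $e_{k-1}$. This density is at least $e^{-2\Lambda_k}$. By coupling, functions bounded by one of $(e_i)_{i\le j}$ and of $(e_i)_{i\ge l-1}$ have covariance at most $2\gamma_{jl}$ in absolute value, where
$$\gamma_{jl}=\prod_{j<i<l}(1-e^{-2\Lambda_i}).$$

The derivative in (4) is a finite signed sum of joint cumulants of derivatives of the losses at $k_1,\dots,k_r$. If these indices coincide, (4) follows from the moment bounds. Otherwise, split them at their largest gap $(j,l)$. A cumulant is a polynomial in moments, and it vanishes when the two groups are independent. It is therefore bounded by $C\gamma_{jl}\prod_i(1+\Lambda_{k_i})$.

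Factors of $\gamma_{jl}$ spaced $2m+1$ apart are independent. Their $p$th moments are uniformly below one, because the $\Lambda_i$ have bounded means. Hölder's inequality proves (4), and summation gives the first bound in (5).

Now resample block $i$, and interpolate linearly between the two values of $(\zeta,A^1,\dots,A^r)$. Bound (4) applies along this segment, with the block and its copy regarded as one block. Each term in the derivative of $T$ along the segment has one index within $m$ of $i$. Summing (4) over the other indices gives $\|T-T^{(i)}\|_p\le Ca$. There are $O(n)$ blocks, so (T1) finishes the proof. ∎

Put $\bar Q_n=\mathbb EQ_n$ and $\tilde Q_n=Q_n-\bar Q_n$. Integrating (5) along a segment and using Lemma 1 gives
$$\|\tilde Q_n(\theta)-\tilde Q_n(\theta')\|_p\le C\sqrt n\,\big(|\tau-\tau'|^{1/2}+|b-b'|\big),\tag{6}$$
$$|\bar Q_n(\theta)-\bar Q_n(\theta')|\le Cn|\theta-\theta'|^{1/2}.\tag{7}$$

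The mean cost is in fact smoother than (7) suggests, because the noise is stationary.

**Lemma 3 (Smoothness of the mean).** There are a constant $C_0$ and numbers $\mu_n(\theta)$ such that
$$|\bar Q_n(\tau+s,b)-\bar Q_n(\tau,b)-\mu_n(\theta)s|\le C_0ns^2\tag{8}$$
for $s\in\Delta\mathbb Z$ with $|s|\le1$. If $\Delta=0$, this holds for all $|s|\le1$, and $\bar Q_n/n$ has uniformly bounded derivatives of orders one to three.

*Proof.* Increasing $\tau$ by such an $s$ is equivalent to keeping the windows fixed and replacing $(u,W)$ in the IMU signal by $(u(\cdot-s),W(\cdot-s))$. The increments of the shifted $W$ have the same law and remain independent of the $M_k$. To compute the mean, we may therefore shift $u$ alone. Lemma 1(3), the chain rule, and (5) bound the resulting derivatives by $Cn$. ∎

### B. Sensitivity to Window Boundaries

Moving a window boundary transfers noise from one increment to the next. For $\Delta=0$, define the response vector $J_k(\theta)$ by
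$$J_{k,i}(\theta)=\sigma_i\frac{d}{dt}\Big|_{t=0}F\big(\dots,x_ke^{tE_i},\,e^{-tE_i}x_{k+1},\dots\big),$$
evaluated at $x_l=P_l(\theta)$. The missing argument is omitted for $k=0$ and $k=n$. Set
$$\kappa_n(\theta)=\frac1n\sum_{k=0}^n\mathbb E|J_k(\theta)|^2.$$

**Lemma 4 (Sensitivity).** In cases (A) and (B), $\kappa_n$ is bounded above and away from zero, uniformly over $\Theta$ and $n\ge3$.

*Proof.* The upper bound follows from (4). For the lower bound, fix $2\le k\le n-1$.

*Case (A).* The boost components of $J_k/(2\sigma_a)$ equal the average, over the chain $(e_l)$, of
$$-\mathbf C_{x_k}^{\mathsf T}(\Omega R_k)_v+(\Omega R_{k+1})_v+h(\Omega R_{k+1})_r,$$
where the subscripts $v$ and $r$ select the velocity and position blocks. Since $\nu$ has compact support,
$$\frac{|J_k|}{2\sigma_a}\ge|\Omega_{vr}\mathbf r_{x_k}+\Omega_{vv}\mathbf v_{x_k}|-C\big(1+|M_k|+|M_{k+1}|+|x_{k+1}|\big).$$
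The two terms on the right are independent, and the second has bounded mean. Given the gyroscope noise, the vector in the first term is Gaussian with covariance
$$\sigma_a^2\int_0^h(\Omega_{vv}+t\Omega_{vr})(\Omega_{vv}+t\Omega_{vr})^{\mathsf T}dt.$$
This fixed matrix is positive definite, because $\Omega_{vv}$ is invertible. Whatever its mean, the vector exceeds any prescribed length with probability bounded below. Hence $\mathbb E|J_k|^2$ is bounded below.

*Case (B).* Condition on all the $M_l$ and on all the $x_l$ except $x_{k-1},x_k,x_{k+1}$. Since the gyroscope noise is isotropic, these three have independent translates of $q$ as densities. Their joint density is thus bounded below. Up to a constant factor, $e^{-F}$ equals
$$\int\prod_{l=k-1}^{k+1}q(x_l^{\mathsf T}e_{l-1}M_le_l^{-1})\;\nu_-(de_{k-2})\,\nu(de_{k-1})\,\nu(de_k)\,\nu_+(de_{k+1})$$
for some probability measures $\nu_\pm$.

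The Haar integral of $|J_k|^2$ over the three free rotations depends continuously on $(\nu_-,\nu_+,M_{k-1},M_k,M_{k+1})$. These range over a compact set, using the weak topology for measures. It suffices to show that the integral never vanishes.

If it vanished, $e^{-F}$ would be invariant under $(x_k,x_{k+1})\mapsto(x_kU,U^{-1}x_{k+1})$ for every rotation $U$. Integrating over $x_{k-1}$ and $x_{k+1}$ would show that
$$f(x)=\iint q(x^{\mathsf T}eM_ke'^{-1})\,\nu(de)\,\nu(de')$$
is constant. Then $\int xf(x)\,dx=0$. But this integral equals $e^{-\sigma_\omega^2h}(\mathbb EN)M_k(\mathbb EN)^{\mathsf T}$, which is invertible. ∎

### C. The Local Brownian Limit

Write $\delta=n^{-1/3}$. For deterministic $\tau_n\in[0,\tau_{\rm u}]$, define
$$\Xi_n(z,b)=n^{-1/3}\big[\tilde Q_n(\tau_n+\delta z,b)-\tilde Q_n(\tau_n,b)\big].$$

**Lemma 5 (Brownian limit).** Suppose $\Delta=o(\delta)$. Every subsequence has a further subsequence along which $\Xi_n\Rightarrow\Xi$, uniformly on compact subsets of $\mathbb R\times\mathcal B$. The limit is a continuous centred Gaussian field with
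$$\mathbb E\,\Xi(z,b)\Xi(z',b')=\Gamma(b,b')\min(|z|,|z'|)\,\mathbf 1_{\{zz'>0\}},$$
and $\Gamma(b,b)=\lim\kappa_n(\tau_n,b)>0$ uniformly in $b$.

*Proof.* Fix $K$ and take $|z|\le K$. Bound (6) controls increments in $z$. Also, $\partial_bQ_n=\nabla F[\partial_bP]$, and both $P_k$ and $\partial_bP_k$ change by size $\sqrt\delta$ over this range of delays. Hence (5) gives
$$\|\partial_b\Xi_n\|_p\le Cn^{-1/3}\sqrt{n\delta}=C.$$
Tightness follows from (T2).

By Lemma 1(2) and (5), replacing $\Delta$ by zero changes each value of $\Xi_n$ by $O_{L^p}(\sqrt{\Delta/\delta})$. We may therefore set $\Delta=0$ to identify the limit.

Put $a_k=t_k-\tau_n$. Let $P_k^\circ(b)$ be $P_k(\tau_n,b)$ with the noise switched off on all the intervals $[a_l-K\delta,a_l+K\delta]$. These intervals are disjoint for large $n$, and the modification has size $\sqrt\delta$. Define $\zeta^\circ$ and $J_k^\circ$ using $P_k^\circ$, and set
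$$w_k(z)=W(a_k-\delta z)-W(a_k),\qquad \eta_k=\sum_i\sigma_iw_{k,i}(z)E_i.$$
By Lemma 1(4),
$$P_k(\tau_n+\delta z,b)-P_k(\tau_n,b)=P_k^\circ\eta_k-\eta_{k-1}P_k^\circ+(\text{local of size }\delta).$$

Write the change in $F$ as the integral of $\nabla F$ along a segment, and expand $\nabla F$ about $\zeta^\circ$. The leading term is $\sum_kJ_k^\circ(b)\cdot w_k(z)$, which has mean zero. The remainders are a first derivative applied to a sequence of size $\delta$, and integrals of second derivatives applied to two sequences of size $\sqrt\delta$. By (5), their centred parts are $O_{L^p}(\sqrt n\,\delta)$. Thus
$$\Xi_n(z,b)=n^{-1/3}\sum_kJ_k^\circ(b)\cdot w_k(z)+O_{L^p}(n^{-1/6}).$$

The $J_k^\circ$ are independent of all the $w_l$. Conditionally on the $J_k^\circ$, the leading term is Gaussian with the stated covariance, except that $\Gamma$ is replaced by $n^{-1}\sum_kJ_k^\circ(b)\cdot J_k^\circ(b')$.

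By (4), $\|J_k^\circ-J_k\|_p\le C\sqrt\delta$, and resampling block $i$ changes $J_k$ by $O_{L^p}(\lambda^{|i-k|})$. By (T1), the random covariance therefore differs by $o_p(1)$ from
$$\frac1n\sum_k\mathbb E\,J_k(\tau_n,b)\cdot J_k(\tau_n,b').$$
These kernels are uniformly bounded and Lipschitz, again by (4). The Arzelà–Ascoli theorem supplies a uniform subsequential limit $\Gamma$, and Lemma 4 gives positivity. ∎

## VI. Overconfidence of the Posterior

### A. Failure on Every Trajectory

The main negative result requires no excitation condition and no convergence of the bias estimate.

**Theorem 1 (The posterior excludes the true delay).** In case (A) or (B), fix any trajectory and any $\tau_0\in(0,\tau_{\rm u})$, for example $\tau_0=\tau^\star$. For every $\eta>0$, there are $\varepsilon>0$ and $n_0$ with the following property. Whenever $n\ge n_0$ and $0\le\Delta\le\varepsilon n^{-1/3}$, with probability at least $1-\eta$,
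$$|\hat\tau_n-\tau_0|>\varepsilon n^{-1/3}
\qquad\text{and}\qquad
\sup_{|\tau-\tau_0|\le\varepsilon n^{-1/3}}p_n(\tau)\le e^{-\varepsilon n^{1/3}}.$$

*Proof.* Suppose not. Then, for some $\eta$, there is a sequence with $n\to\infty$, $\varepsilon_n\to0$, and $\Delta\le\varepsilon_n\delta$ along which the conclusion with $\varepsilon_n$ fails with probability above $\eta$. Apply Lemma 5 with $\tau_n=\tau_0$, and pass to a convergent subsequence.

*Step 1: the limit dips on both sides of zero, for all biases at once.* For each $b_0$, the variables $\Xi(1,b_0)$ and $\Xi(-1,b_0)$ are independent nondegenerate Gaussians. By continuity, $b_0$ has a compact neighbourhood $U$ in $\mathcal B$ for which
$$\mathcal E_U(r)=\Big\{\max_{b\in U}\max_\pm\Xi(\pm r,b)<-\sqrt r\Big\}$$
has positive probability at $r=1$. Brownian scaling shows that this probability is the same for every $r>0$.

Consequently, infinitely many of the events $\mathcal E_U(2^{-j})$ occur with positive probability. This is a tail event for the independent increments of $\Xi$ over the shells $2^{-j-1}\le|z|\le2^{-j}$. Its probability is therefore one. Finitely many such neighbourhoods cover $\mathcal B$.

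For $0<\varepsilon\le1/6$, let $\mathcal O_\varepsilon$ be the set of continuous $f$ on $[-1,1]\times\mathcal B$ that satisfy
$$\max_{b}\ \min_{3\varepsilon\le r\le1/2}\ \max_{\substack{|z|\le\varepsilon\\ ||z'|-r|\le\varepsilon}}
\big[f(z',b)-f(z,b)+C_0(z'-z)^2\big]<-\varepsilon.$$
These sets are open and increase as $\varepsilon$ decreases. For each neighbourhood in the cover, choose $r\le1/2$ such that $\mathcal E_U(r)$ occurs and $C_0r^2<\sqrt r/2$. Since $\Xi(0,b)=0$, uniform continuity shows that almost surely $\Xi\in\mathcal O_\varepsilon$ for some $\varepsilon$.

Fix $\varepsilon$ with $\Pr(\Xi\in\mathcal O_\varepsilon)>1-\eta$. By weak convergence, the same inequality holds for $\Xi_n$ when $n$ is large.

*Step 2: the mean cannot cancel both dips.* Assume $\Xi_n\in\mathcal O_\varepsilon$. Take any $b$, its associated $r$, and $\tau=\tau_0+\delta z$ with $|z|\le\varepsilon$. Choose $z'$ with $||z'|-r|\le\varepsilon/2$, on the side where $\mu_n(\tau,b)(z'-z)\le0$. If $\Delta>0$, we can also require $\delta(z'-z)\in\Delta\mathbb Z$, because $\Delta/\delta\to0$.

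Apply (8) between $\tau$ and $\tau_0+\delta z'$. By (7), a further shift of at most $n^{-2}$ changes the mean by $O(1)$. Hence
$$Q_n(\tau'',b)\le Q_n(\tau,b)-\varepsilon n^{1/3}+C
\qquad\text{whenever }|\tau''-\tau_0-\delta z'|\le n^{-2}.$$
Since $\log\pi$ is bounded, $(\tau,b)$ is not a mode for large $n$. Moreover,
$$\pi(\tau,b)e^{-Q_n(\tau,b)}\le Cn^2e^{-\varepsilon n^{1/3}}\int_0^{\tau_{\rm u}}\pi(\tau'',b)e^{-Q_n(\tau'',b)}\,d\tau''.$$
Integrating over $b$ gives $p_n(\tau)\le Cn^2e^{-\varepsilon n^{1/3}}$. Both conclusions therefore hold with $\varepsilon/2$, and hence with $\varepsilon_n$, for large $n$. This is a contradiction. ∎

**Corollary 1 (Vanishing coverage).** In case (A) or (B), let $\Delta=o(n^{-1/3})$ and fix $\alpha\in(0,1)$. On every trajectory:

1. the highest-density credible set for the delay at level $1-\alpha$ contains $\tau^\star$ with probability tending to zero;
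2. the length of this set tends to zero in probability;
3. any reported variance that is $o_p(n^{-2/3})$ makes the NEES of $\hat\tau_n$ tend to infinity in probability.

*Proof.* The set $\{p_n\ge\alpha/\tau_{\rm u}\}$ has mass at least $1-\alpha$, so it contains the highest-density set. By Theorem 1, it contains any fixed interior point with probability tending to zero. This proves item 1. Integrating over that point proves item 2. Item 3 follows from the bound on the mode. ∎

Item 2 includes the constant-generator trajectories of [1]. The posterior becomes arbitrarily confident there, although the delay is unidentifiable.

### B. The Cube-Root Law

The exponent $1/3$ is exact when the mean cost has a well-separated minimum.

**Theorem 2 (Chernoff limit).** In case (A) or (B), let $\Delta=0$. Suppose there are points $\theta_n^\circ=(\tau_n^\circ,b_n^\circ)$, in a compact subset of the interior of $\Theta$, and $c>0$ such that, for large $n$,
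$$\bar Q_n(\theta)-\bar Q_n(\theta_n^\circ)\ge cn|\theta-\theta_n^\circ|^2\quad\text{on }\Theta.$$
Let $H_n$ be the Hessian of $\bar Q_n/n$ at $\theta_n^\circ$, and put $\iota_n=1/(H_n^{-1})_{\tau\tau}$. Then
$$\left(\frac{n\iota_n^2}{4\kappa_n(\theta_n^\circ)}\right)^{1/3}(\hat\tau_n-\tau_n^\circ)\ \Rightarrow\ \operatorname*{argmin}_{z\in\mathbb R}\{B(z)+z^2\},$$
where $B$ is two-sided standard Brownian motion. The posterior mean of the delay has the same limit, and the posterior variance is $o_p(n^{-2/3})$. The NEES formed from this mean and variance tends to infinity in probability.

*Proof.* Put
$$\mathcal L_n(v)=n^{-1/3}\big[Q_n(\theta_n^\circ+\delta v)-Q_n(\theta_n^\circ)\big].$$
Its mean is at least $c|v|^2$. By (6) and (T2), its centred part has expected supremum at most $C\sqrt d$ on $|v|\le d$. Markov's inequality on dyadic shells gives
$$\Pr\big(\mathcal L_n(v)<c|v|^2/2\text{ for some }|v|\ge K\big)\le CK^{-3/2}.\tag{9}$$

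Pass to a subsequence along which Lemma 5 applies and $\theta_n^\circ$, $H_n$, and $\kappa_n(\theta_n^\circ)$ converge. Write $v=(z,w)$. By (6) and (T2), changing the bias by $\delta w$ at delay $\tau_n^\circ$ contributes a centred term $O_p(n^{-1/6})$, uniformly on compact sets. Lemmas 3 and 5 then give
$$\mathcal L_n(v)\Rightarrow\sqrt\kappa\,B(z)+\tfrac12v^{\mathsf T}Hv,\qquad H\succeq2cI.$$
Minimizing over $w$ leaves $\sqrt\kappa B(z)+\iota z^2/2$, which has an almost surely unique minimizer [11]. The prior contributes only $O(n^{-1/3})$ on this scale. Together with (9), this proves convergence of the rescaled mode. Brownian scaling by $(4\kappa/\iota^2)^{1/3}$ gives the stated limit, which is the same for every subsequence.

The posterior in $v$ is proportional to $\pi\exp(-n^{1/3}\mathcal L_n)$. Fix $\varepsilon,\eta>0$. Uniqueness of the limiting minimizer, tightness, and (9) give $a>0$ such that the following holds with probability at least $1-\eta$ for large $n$. The function $\mathcal L_n-\min\mathcal L_n$ exceeds $2a$ outside the $\varepsilon$-ball around the mode, and is below $a$ on some ball of fixed radius.

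The mass outside the first ball is then at most $C\delta^{-7}e^{-an^{1/3}}$. Thus the posterior second moment of $\tau-\hat\tau_n$ is $o_p(\delta^2)$. This proves the claims about the mean and variance, and Theorem 1 gives the claim about the NEES. ∎

For example, take the loss $|x-y|^2$ with $\nu$ a point mass at the identity, on a persistently informative trajectory. As the noise tends to zero in all moments, $\bar Q_n/n$ converges in $C^2$, uniformly in $n$, to the left side of (3). The hypothesis therefore holds at every sufficiently small fixed noise level.

### C. A Practical Example

To illustrate the scales, consider a single integrator with exact aiding, known bias, and loss $(x-y)^2/(2\sigma^2h)$. Let $D$ be the mean squared change in the input between measurements, and put $t_{\rm c}=\sigma^2/D$. The formulas above give $\kappa=2/h$ and $\iota=1/(t_{\rm c}h)$. Chernoff's distribution has standard deviation about $0.513$ [20]. The resulting error scale is
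$$1.03\,(t_{\rm c}^2h/n)^{1/3},\qquad\text{against the linearized prediction}\qquad(t_{\rm c}h/n)^{1/2}.$$
Take accelerometer noise $\sigma=0.02\ \mathrm{m\,s^{-2}\,Hz^{-1/2}}$, excitation $\sqrt D=0.05\ \mathrm{m\,s^{-2}}$, and one hour of 1 Hz velocity aiding. The two formulas give about 20 ms and 7 ms.

The cube-root scale can exceed both the linearized scale and the IMU period only when $\Delta\lesssim t_{\rm c}$. For a given IMU, the effect is therefore most relevant under gentle motion, near the uninformative trajectories of [1].

## VII. Consistent Estimation

We return to full-state aiding, with $\theta\in\mathbb R^7$, and assume that $\mathbb EN$ and $\mathbb E(N^{-1})$ are known. By (2),
$$\bar M_k=\big(\mathbb E(N^{-1})\big)^{-1}M_k(\mathbb EN)^{-1}$$
has mean $\Phi_k(\theta^\star)$ and is independent of the IMU noise.

### A. Unbiased Early–Late Equations

Consider a linear equation on an interval of bounded length,
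$$\dot U=U\Big(L_0(t)+\sum_iL_i(t)\big(u_i(t)+b_i^\star\big)\Big),$$
with known bounded coefficients and initial value $I$. Extend the coefficients by zero, and estimate the terminal value by the time-ordered product
$$\hat U=\prod_j\Big(I+\int_{j\Delta}^{(j+1)\Delta}\big[L_0\,dt+\textstyle\sum_iL_i\,dZ_i^\Delta\big]\Big).$$
For $\Delta=0$, use the Itô solution instead. The factors are independent, so $\mathbb E\hat U$ is a deterministic Euler product. Hence $\mathbb E\hat U=U+O(\Delta)$, with equality when $\Delta=0$.

The matrix $\Phi_k(\theta)$ is such a terminal value. Its generator $\mathcal A_\theta(t)$ equals $E_0+\sum_i(u_i+b_i^\star-b_i)E_i$ inside its window and zero outside. The Kronecker product $\Phi_k(\theta')\otimes\Phi_k(\theta)$ is another, with generator $\mathcal A_{\theta'}\otimes I+I\otimes\mathcal A_\theta$. An inner product is a linear function of a Kronecker product. We thus obtain statistics satisfying
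$$\mathbb E\hat\Phi_k(\theta)=\Phi_k(\theta)+O(\Delta),\qquad
\mathbb E\hat\Pi_k(\theta',\theta)=\langle\Phi_k(\theta'),\Phi_k(\theta)\rangle+O(\Delta).$$

A parameter change of length $d$ changes the coefficients by $O(\sqrt d)$ in $L^2(dt)$. By the Burkholder and Gronwall inequalities, these statistics are local of size 1, with increments of size $\sqrt d$.

Fix a spacing $\beta\in(0,1]$, and let $f_1,\dots,f_7$ be the coordinate vectors. Define a contrast and an early–late vector by
$$\ell_k(\theta)=\hat\Pi_k(\theta,\theta)-2\langle\hat\Phi_k(\theta),\bar M_k\rangle,$$
$$\psi_{k,i}(\theta)=\frac1{2\beta}\sum_{\pm}\pm\Big[\langle\hat\Phi_k(\theta\pm\beta f_i),\bar M_k\rangle-\hat\Pi_k(\theta\pm\beta f_i,\theta)\Big].$$
Regard $\Phi_k$ as a vector, and let $D_k^\beta(\theta)$ be its central difference Jacobian with spacing $\beta$. Then
$$\mathbb E\ell_k(\theta)=|\Phi_k(\theta)-\Phi_k(\theta^\star)|^2-|\Phi_k(\theta^\star)|^2+O(\Delta),\tag{10}$$
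$$\mathbb E\psi_k(\theta)=D_k^\beta(\theta)^{\mathsf T}\big(\Phi_k(\theta^\star)-\Phi_k(\theta)\big)+O(\Delta).\tag{11}$$
The leading term in (11) vanishes at $\theta^\star$ for every $\beta$. We can therefore keep $\beta$ fixed, which keeps the variance bounded, without introducing a smoothing bias.

For a run $\mathcal I$ of consecutive indices, let $\ell_{\mathcal I}$ and $\psi_{\mathcal I}$ denote averages, and put
$$\hat V_{\mathcal I}(\theta)=\frac1{|\mathcal I|}\sum_{\substack{k,l\in\mathcal I\\|k-l|\le2m}}\psi_k(\theta)\psi_l(\theta)^{\mathsf T},\qquad
V_{\mathcal I}=|\mathcal I|\operatorname{Cov}\psi_{\mathcal I}(\theta^\star).$$
By (11), $\mathbb E\hat V_{\mathcal I}(\theta^\star)=V_{\mathcal I}+O(\Delta^2)$. Let $\Psi_{\mathcal I}$ be the average of the leading term in (11), and set $A_{\mathcal I}=-\nabla\Psi_{\mathcal I}(\theta^\star)$. The function $\Psi_{\mathcal I}$ has uniformly bounded second derivatives.

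**Lemma 6 (Regularity).**

1. After centring and multiplication by $|\mathcal I|^{1/2}$, the fields $\ell_{\mathcal I}$, $\psi_{\mathcal I}$, and $\hat V_{\mathcal I}$ have Hölder norms of exponent $0.45$ with uniformly bounded moments.
2. Suppose (3) holds and $\beta$ is sufficiently small. Then $A_{\mathcal I}$ has smallest singular value at least $c/2$ when $|\mathcal I|\ge k_0$. If also $|\mathcal I|$ is large and $\Delta\le2|\mathcal I|^{-2/3}$, then $V_{\mathcal I}\succeq c'I$ for a constant $c'>0$.

*Proof.* Item 1 follows from (T1) and (T2).

Let $D_k=\nabla\Phi_k(\theta^\star)$. By (3), the average of $D_k^{\mathsf T}D_k$ is at least $cI$. The matrix $A_{\mathcal I}$ is the average of $D_k^\beta(\theta^\star)^{\mathsf T}D_k$, which differs from it by $O(\beta)$. This proves the bound on singular values.

For the variance, take a unit vector $a=(a_\tau,a_b)$ and put $s=|\mathcal I|^{-1/2}$. Change the IMU drift to $u(t+sa_\tau)+b^\star+sa_b$, keeping the aiding data unchanged. The drift changes by $O(s)$ over a time interval of length $O(|\mathcal I|)$. By the Cameron–Martin formula, the likelihood ratio has a bounded second moment.

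The new mean of $\psi_{\mathcal I}(\theta^\star)$ is
$$\Psi_{\mathcal I}(\theta^\star-sa)+O(\Delta)=sA_{\mathcal I}a+o(s),$$
whereas the old mean is $o(s)$. For any unit vector $w$, the Cauchy–Schwarz inequality gives
$$|w^{\mathsf T}A_{\mathcal I}a|\le C(w^{\mathsf T}V_{\mathcal I}w)^{1/2}+o(1).$$
Choose $a$ parallel to $A_{\mathcal I}^{\mathsf T}w$. ∎

### B. A Recursive Estimator

Fix a radius $r\le1/3$, a finite grid in $\Theta$, and any initial value $\theta_1\in\Theta$. Divide the measurements into consecutive epochs of lengths $n_j=j^3$. A subscript $j$ now refers to the run that forms epoch $j$. The estimator performs the following steps.

1. During epoch $j$, accumulate $\ell_j$ on the grid, $\hat V_j$ at $\theta_j$, and $\psi_j$ at $\theta_j$ and at the seven points $\theta_j+n_j^{-1/3}f_i$.
2. At the end of the epoch, let $\gamma_j$ minimize $\ell_j$ on the grid, and compute
$$\hat A_jf_i=-n_j^{1/3}\big[\psi_j(\theta_j+n_j^{-1/3}f_i)-\psi_j(\theta_j)\big],\qquad
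\theta_j'=\theta_j+\hat A_j^{-1}\psi_j(\theta_j).$$
3. Accept the step, setting $\theta_{j+1}=\theta_j'$, if $\hat A_j$ has smallest singular value at least $c/4$ and $|\theta_j'-\gamma_j|\le3r$. Otherwise set $\theta_{j+1}=\gamma_j$.
4. After $J$ epochs, with $n=\sum_{j\le J}n_j$, report
$$\hat\theta_n=\frac1n\sum_{j\le J}n_j\theta_{j+1},\qquad
\hat\Sigma_n=\frac1{n^2}\sum_{j\le J\text{ accepted}}n_j\hat A_j^{-1}\hat V_j(\theta_j)\hat A_j^{-\mathsf T}.$$

The report is held until the next epoch ends. The estimator stores a fixed number of running sums and counters, together with a data buffer of fixed duration. Each measurement is processed after a bounded lag.

**Theorem 3 (Recursive consistency at the optimal rate).** Suppose the trajectory is persistently informative and $\Delta=o(n^{-1/2})$. Choose $\beta$, $r$, and the grid mesh sufficiently small, in terms of $c$, $h$, $\Theta$, and the bounds on $u$. Then, from every initial value,
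$$\hat\Sigma_n^{-1/2}(\hat\theta_n-\theta^\star)\Rightarrow\mathcal N(0,I_7),\qquad\hat\Sigma_n=O_p(n^{-1}).$$
No estimator has delay error $o_p(n^{-1/2})$ both for $(u,\tau^\star)$ and for $(u(\cdot+n^{-1/2}),\tau^\star+n^{-1/2})$ with the correspondingly shifted initial state.

*Proof.* For large $n$ and every $j\le J$, we have $\Delta\le n^{-1/2}\le2n_j^{-2/3}$. Call epoch $j$ *good* if the centred fields $\ell_j,\psi_j,\hat V_j$ have Hölder norms at most $n_j^{-0.49}$. By Lemma 6 and Markov's inequality, all epochs from $j_0$ to $J$ are good with probability at least $1-C/j_0$. We work on this event, with $j_0$ large, and write $d_j=|\theta_j-\theta^\star|$.

*Convergence.* By (3) and (10), a sufficiently fine grid gives $|\gamma_j-\theta^\star|\le r$ for $j\ge j_0$. Thus $d_{j+1}\le4r$, whether or not the step is accepted.

The random error in the difference quotient is $O(n_j^{1/3-0.49-0.15})$, and its integration error is $O(n_j^{1/3}\Delta)$. Hence
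$$\hat A_j=A_j+O(d_j+n_j^{-0.3}).$$
Put $\xi_j=\psi_j(\theta^\star)-\mathbb E\psi_j(\theta^\star)$, so that $|\xi_j|\le n_j^{-0.49}$. Taylor's formula and the Hölder bound give
$$\psi_j(\theta_j)=\xi_j-A_j(\theta_j-\theta^\star)+O\big(d_j^2+n_j^{-0.49}d_j^{0.45}+\Delta\big).$$
For small $r$ and $j>j_0$, the singular value test is passed, and
$$\theta_j'-\theta^\star=A_j^{-1}\xi_j+O\Big((d_j+n_j^{-0.3})(d_j+n_j^{-0.49})+n_j^{-0.49}d_j^{0.45}+\Delta\Big).\tag{12}$$
In particular, $|\theta_j'-\theta^\star|\le d_j/4+Cn_j^{-0.49}\le2r$. Every such step is therefore accepted, and $d_j\le Cn_j^{-0.49}$ for $j\ge2j_0$.

*Limit law.* For these $j$, the remainder in (12) is $O(n_j^{-0.71}+\Delta)$. Since $n\asymp J^4$,
$$\sum_{j\le J}n_j(n_j^{-0.71}+\Delta)=O(J^{1.87})+n\Delta=o(\sqrt n).$$
The first $2j_0$ epochs contribute $O(1/n)$ to the estimation error. As $j_0$ is arbitrary,
$$\sqrt n(\hat\theta_n-\theta^\star)=n^{-1/2}\sum_jn_jA_j^{-1}\xi_j+o_p(1),$$
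where the sum omits the finitely many epochs shorter than $k_0$.

The leading term is $n^{-1/2}$ times the sum of a centred local sequence of size 1. Its covariance is
$$\frac1n\sum_jn_jA_j^{-1}V_jA_j^{-\mathsf T}+O(J/n),$$
with the last term accounting for epoch boundaries. By Lemma 6, this matrix is bounded and uniformly positive definite for large $n$.

On the good event, $\hat A_j-A_j\to0$. Also $\hat V_j(\theta_j)-V_j\to0$, because $\mathbb E\hat V_j$ is uniformly Hölder continuous. Thus $n\hat\Sigma_n$ differs from the displayed covariance by $o_p(1)$. Applying (T3) along subsequences proves consistency.

*Optimality.* Put $s=n^{-1/2}$, and use the initial state $T(-s)G(s)X_0\Phi(s)$ from [1]. By (1), the pair $(u(\cdot+s),\tau^\star+s)$ produces the same aiding data as $(u,\tau^\star)$. As in Lemma 6, the IMU likelihood ratio has a bounded second moment. Events of vanishing probability under the original law therefore also have vanishing probability under the shifted law. An estimator within $o_p(s)$ of $\tau^\star$ remains so when the true delay is $\tau^\star+s$. ∎

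### C. Uninformative Trajectories

A user may not know whether (3) holds. The same statistics give a confidence region whose validity does not require it. Let $\mathcal I=\{1,\dots,n\}$ and $\lambda_n=n^{-1/4}+\sqrt n\,\Delta$. Write $[\cdot]_+$ for the positive part of a symmetric matrix. Let $\mathcal R_n$ be the set of $\theta\in\Theta$ satisfying both
$$n\,\psi_{\mathcal I}(\theta)^{\mathsf T}\big([\hat V_{\mathcal I}(\theta)]_++\lambda_nI\big)^{-1}\psi_{\mathcal I}(\theta)\le\chi^2_{7,1-\alpha},\tag{13}$$
$$\ell_{\mathcal I}(\theta)\le\min_\Theta\ell_{\mathcal I}+n^{-1/4}.\tag{14}$$

**Theorem 4 (Coverage on every trajectory).** If $\Delta=o(n^{-1/2})$, then every trajectory satisfies
$$\liminf_{n\to\infty}\Pr(\theta^\star\in\mathcal R_n)\ge1-\alpha.$$
If the trajectory is persistently informative and $\beta$ is sufficiently small, then also $\sup_{\theta\in\mathcal R_n}|\theta-\theta^\star|=O_p(n^{-1/2})$.

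*Proof.* By (10) and Lemma 6(1), $\ell_{\mathcal I}$ is uniformly within $O_p(n^{-1/2})$ of a function minimized at $\theta^\star$. Thus $\theta^\star$ satisfies (14) with probability tending to one.

Also, $[\hat V_{\mathcal I}(\theta^\star)]_+=V_{\mathcal I}+o_p(\lambda_n)$. The statistic in (13) at $\theta^\star$ is therefore $(1+o_p(1))|S_n|^2$, where
$$S_n=\sqrt n\,(V_{\mathcal I}+\lambda_nI)^{-1/2}\psi_{\mathcal I}(\theta^\star).$$
The mean of $S_n$ is $O(\sqrt n\,\Delta/\sqrt{\lambda_n})=o(1)$, and its covariance is at most $I$. The third absolute moments of its centred summands add to $O(n^{-1/8})$. By (T3), every subsequential limit is centred Gaussian with covariance at most $I$. Its squared norm is stochastically dominated by $\chi_7^2$, which proves coverage.

Under (3), condition (14) confines $\mathcal R_n$ to distance $O_p(n^{-1/8})$ from $\theta^\star$. In that neighbourhood, Lemma 6(2) gives $|\Psi_{\mathcal I}(\theta)|\ge c|\theta-\theta^\star|/4$ with probability tending to one. Since $\hat V_{\mathcal I}$ is uniformly bounded in probability, (13) and Lemma 6(1) give $|\Psi_{\mathcal I}(\theta)|=O_p(n^{-1/2})$ uniformly on $\mathcal R_n$. The bound on the distance follows. ∎

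## VIII. Conclusion

For the models studied here, exact batch inference does not make a delay estimate consistent. With white noise and a sufficiently fast IMU, the standard posterior rejects the true delay on every trajectory, and its mode cannot converge faster than $n^{-1/3}$. Recursion, on the other hand, does not prevent consistency. Under full-state aiding and persistent informativeness, unbiased early–late equations give the optimal rate and a correct covariance with fixed memory.

Several cases remain open. Our negative results do not cover position-only aiding, weights computed from the IMU data, or unbounded aiding factors in case (A). They concern states that are integrated out, and include joint optimization over the states only when $\nu$ is a point mass. None of the theorems describes $n\to\infty$ at a fixed positive IMU period, or drifting biases. Finally, our recursive estimator is optimal in rate only, and its grid may be large. Finding the smallest attainable covariance, and an inexpensive filter that attains it, is the natural next problem.
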